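# Mode collapse is the implicit bias of GAN training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) with a finite discriminator has many equilibria, some close to the data and some collapsed. Which of them does training select, and do adaptive methods select better ones? We answer these questions for the standard alternating algorithm, with a discriminator that is linear in fixed features, in the limit of large batch size $B$. For any smooth generator and any stable step sizes, we prove that stochastic gradient descent ascent (SGDA) and Adam keep moving along the set of equilibria over $\Theta(B)$ steps. They do so by descending an explicit log-determinant energy. For a generator with $N$ free outputs in $\mathbb R^d$ and a discriminator of degree $p$, we then show that every rest point of this motion is collapsed. With SGDA or an adaptive step magnitude, and a small discriminator step, the outputs merge into at most $(2p-1)^d$ clusters, however large $N$ is. With Adam, and at all stable step sizes, they fall onto an algebraic hypersurface whose degree does not depend on $N$. This holds for all data with generic moments, even if the generator starts exactly at the data distribution. We identify the two terms of the update that cause the collapse and show that removing them stops it on this time scale.

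## 1 Introduction

GANs (Goodfellow et al., 2014) often generate a much less diverse distribution than the one they are trained on. Arora et al. (2017) showed that the objective allows this: a finite discriminator can be fooled by a generator with small support. Arora and Zhang (2017) pointed out that training might still avoid such solutions. Their experiments suggested that it does not, and that the support grows roughly linearly with the size of the discriminator.

Jelassi et al. (2022) related this failure to the optimizer. They observed that convergence is a poor predictor of sample quality, and traced the benefit of Adam to the magnitude of its steps. For two correlated modes and a cubic discriminator, they showed that SGDA collapses from a small initialization, whereas normalized SGDA (nSGDA) finds both modes by a prescribed time.

These results leave a general question: *which equilibria does GAN training select, and can an adaptive method keep it away from the collapsed ones?* We make three contributions.

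- In Section 2, we derive the long-run dynamics of SGDA and Adam for an arbitrary smooth generator. Although training is a two-player game, these dynamics descend a single explicit energy, at every stable pair of step sizes.
- In Section 3, we prove that this descent ends in mode collapse for generic data, for polynomial discriminators of any degree $p\ge2$, and for any number of generator neurons. Neither an adaptive magnitude nor Adam prevents it. A simple change to the generator's update stops it on this time scale.
- In Section 4, we turn to instantaneous normalization. Normalizing one-sample gradients cancels the leading cause of the drift at the data distribution. For full-batch generator steps, we give a one-dimensional collapse bound that holds for every rule for the magnitude.

The mechanism is simple. At equilibrium the discriminator has nothing to learn, so it fluctuates with the minibatch noise. The generator's objective is concave in the discriminator's output, so the generator moves mass toward points where the fluctuation is small. The discriminator can resist only the part of this motion that its features detect. All generated points therefore feel the same residual potential, and they gather at its critical points.

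### 1.1 Related work

**Mode collapse in GANs.** Besides the works above, Li et al. (2018) study failures of first-order training for two Gaussians on the line. Wang et al. (2019) find a noise-dependent collapse phase in a single-layer model. Becker et al. (2022) exhibit bad local equilibria for kernel discriminators, and Durr et al. (2022) study collapse caused by coupling between generated particles. Nagarajan and Kolter (2017) and Mescheder et al. (2018) prove local convergence to a set of equilibria under exact gradients. We show that minibatch noise then drives the generator along that set to its collapsed part. To our knowledge, this is the first proof that standard training selects collapsed solutions for general data, even from a perfect initialization.

**Implicit bias in minimization.** SGD with label noise drifts along a manifold of minimizers and reduces the trace of the Hessian (Blanc et al., 2020; Li et al., 2022, building on Katzenberger, 1991). Damian et al. (2021) obtain a log-determinant regularizer at large step sizes. Li et al. (2025) and Zhang et al. (2026) extend the slow-dynamics approach to Adam. We borrow this viewpoint, and the perturbed test function method (Kushner, 1984). Those results concern a single loss. In a GAN the fast motion is rotational, and the noise of one player moves the other, so the existence of an energy needs a separate argument.

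**Implicit regularization in games.** Rosca et al. (2021), Rosca and Deisenroth (2023) and Feng et al. (2026) derive modified equations for descent ascent and for Adam. The discretization term in our Lemma B.2 is the gradient-norm term known from that work. These expansions are local in time and do not identify the limiting generator.

### 1.2 Background

**Generative adversarial networks.** Let $\pi$ be the data distribution on $\mathbb R^d$. The generator $G_\theta$, with $\theta\in\mathbb R^n$, maps $z\sim p_z$ to a sample of law $\rho_\theta$. The discriminator is
$$D_w(x)=\sigma(\langle w,\phi(x)\rangle),\qquad w\in\mathbb R^m,$$
where $\sigma$ is the sigmoid and $\phi$ is a fixed feature map.

**Assumption 1.** The laws $\pi$ and $p_z$ have compact support. The map $\phi$ is smooth, with $\mathbb E_\pi\phi=0$ and $\mathbb E_\pi\phi\phi^\top\succ0$. The generator is smooth in $\theta$, and it and its derivatives in $\theta$ are jointly continuous in $(\theta,z)$.

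**SGDA and adaptive methods.** We use alternating updates and the usual non-saturating generator loss. At each step, draw independent $X_b\sim\pi$ and $z_b,z_b'\sim p_z$ for $b\le B$. The discriminator moves first:
$$
\begin{aligned}
g_D&=\nabla_w\frac1B\sum_b\big[\log D_w(X_b)+\log(1-D_w(G_{\theta_t}(z_b)))\big]\Big|_{w=w_t},\\
v_{D,t+1}&=\beta_2v_{D,t}+g_D^2,\qquad w_{t+1}=w_t+P_D(v_{D,t+1})\,g_D .
\end{aligned}
\tag{1}
$$
Then the generator moves:
$$
\begin{aligned}
g_G&=\nabla_\theta\frac1B\sum_b\log D_{w_{t+1}}(G_\theta(z_b'))\Big|_{\theta=\theta_t},\\
v_{G,t+1}&=\beta_2v_{G,t}+g_G^2,\qquad \theta_{t+1}=\theta_t+P_G(v_{G,t+1})\,g_G .
\end{aligned}
\tag{2}
$$
Squares are entrywise. Each player's preconditioner has the form $P=\operatorname{Diag}(\nabla\Psi)$ for a concave function $\Psi$. We consider three rules, with $\varepsilon>0$ and with $\eta$ equal to $\eta_D$ or $\eta_G$.

| Rule | $P_{ii}(v)$ | $\Psi(v)$ |
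|---|---|---|
| SGDA | $\eta$ | $\eta\sum_i v_i$ |
| Adaptive magnitude | $\eta/\sqrt{\varepsilon+\sum_j v_j}$ | $2\eta\big(\sqrt{\varepsilon+\sum_i v_i}-\sqrt\varepsilon\big)$ |
| Adam | $\eta/\sqrt{\varepsilon+v_i}$ | $2\eta\sum_i\big(\sqrt{\varepsilon+v_i}-\sqrt\varepsilon\big)$ |

The last row is Adam (Kingma and Ba, 2015) with $\beta_1=0$, in the parametrization of Jelassi et al. (2022). The middle row keeps the SGDA direction and divides by a running gradient norm.

We set $\beta_2=1-c/B$ for a constant $c>0$ and let $B\to\infty$. The networks, the step sizes, $\varepsilon$ and the initialization stay fixed. We write $v=(v_D,v_G)$ and $\Psi(v)=\Psi_D(v_D)+\Psi_G(v_G)$.

## 2 A slow flow to analyze SGDA and Adam in GANs

Define the feature mismatch, its Jacobian, and the curvature of the discriminator's loss:
$$
r(\theta)=\tfrac12\mathbb E_{\rho_\theta}\phi,\qquad J=\partial_\theta r,\qquad H=\tfrac14\big(\mathbb E_\pi\phi\phi^\top+\mathbb E_{\rho_\theta}\phi\phi^\top\big).
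$$
Also set
$$
K=JP_GJ^\top,\qquad S=H+\tfrac12K,\qquad C=(2P_D^{-1}-S)^{-1}.
$$
These are functions of $\omega=(\theta,v)$. Every pair $(\theta,w)$ with $r(\theta)=0$ and $w=0$ is an equilibrium of the game. Let
$$
\Omega=\{\omega:\ v\ge0,\ K\succ0,\ 2P_D^{-1}\succ S\},\qquad \mathcal M=\{\omega\in\Omega:\ r(\theta)=0\}.
$$
When $K\succ0$, the condition $2P_D^{-1}\succ S$ is exactly linear stability transverse to the set of equilibria (Lemma B.1). We study what happens after training has reached such an equilibrium.

**Assumption 2 (noiseless training succeeds).** From the given initialization, the iteration (1)–(2) with exact expected gradients and $\beta_2=1$ converges to $w=0$ and to some $\omega_*\in\mathcal M$.

This is the iteration obtained at $B=\infty$. The assumption holds trivially if we start at a stable equilibrium.

The implicit regularizer and the associated energy are
$$
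\mathcal R=-\log\det\Big(I-\tfrac12P_DH-\tfrac14P_DJP_GJ^\top\Big),\qquad
\mathcal E=\mathcal R+\tfrac c2\big(\Psi(v)-\langle v,\nabla\Psi(v)\rangle\big).
$$
Put
$$
\Pi=P_G-P_GJ^\top K^{-1}JP_G,\qquad \Gamma=\big(\operatorname{diag}(S+SCS),\ \operatorname{diag}(J^\top CJ)\big).
$$
The matrix $\Pi$ is positive semidefinite, and its kernel is the range of $J^\top$. The vector $\Gamma$ is nonnegative.

**Theorem 2.1 (slow dynamics).** *Let Assumptions 1 and 2 hold, and use any of the three rules. Let $\omega(s)$ solve*
$$
\dot\theta=-\tfrac12\Pi\,\nabla_\theta\mathcal R,\qquad \dot v=\Gamma-cv,\qquad \omega(0)=\omega_*. \tag{3}
$$
*If this solution exists in $\mathcal M$ on $[0,T]$, then for every $s_0\in(0,T)$,*
$$
\max_{s_0B\le t\le TB}\big(\|\omega_t-\omega(t/B)\|+\|w_t\|\big)\to0\quad\text{in probability as }B\to\infty. \tag{4}
$$
*Moreover, along (3),*
$$
\dot{\mathcal E}=-\tfrac12\nabla_\theta\mathcal R^\top\Pi\,\nabla_\theta\mathcal R+\tfrac12\dot v^\top\nabla^2\Psi\,\dot v\ \le 0. \tag{5}
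$$

The proof is in Appendix C. It requires neither small step sizes nor a separation between $\eta_D$ and $\eta_G$.

For small steps, the part of $\mathcal R$ that depends on $\theta$ is approximately $\frac18\mathbb E_{\rho_\theta}[\phi^\top P_D\phi]$. This separates the roles of the components of an adaptive method. To leading order, the step magnitudes set the speed of the flow, the generator's preconditioner sets its metric, and the discriminator's preconditioner weights the features. In each case the generator lowers the average of one function of its output, and nothing rewards diversity.

## 3 Why does a trained GAN lose its modes?

### 3.1 Setting

We take the linear generator of Jelassi et al. (2022), with a one-hot latent variable. Thus $\theta=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, the generator is $G_\theta(z)=\sum_jz_jx_j$, and $z$ is uniform on the standard basis. Its law is $\rho_\theta=\frac1N\sum_j\delta_{x_j}$.

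Fix a degree $p\ge2$. The features are all the centered monomials
$$
\phi_\mu(x)=x^\mu-\mathbb E_\pi X^\mu,\qquad 1\le|\mu|\le p,
$$
so that $m=\binom{p+d}{d}-1$. The equation $r=0$ says that $\rho_\theta$ and $\pi$ have the same moments up to degree $p$.

**Assumption 3 (generic moments).** The matrix $J(\theta)$ has rank $m$ whenever $r(\theta)=0$.

This says that the moment vector of $\pi$ is a regular value of the generator's moment map. By Sard's theorem, it holds for all $N$ at once unless that vector lies in a Lebesgue-null subset of $\mathbb R^m$.

### 3.2 Main results

Set $k=2p-1$ for SGDA and the adaptive magnitude, and $k=2^d(d+2)p$ for Adam.

**Theorem 3.1 (mode collapse).** *In the setting above, let Assumptions 1–3 hold. For every $\delta>0$ there is $s_0>0$ such that, for every $T>s_0$, the following holds with probability tending to one as $B\to\infty$. At every step $t\in[s_0B,TB]$:*

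1. *The game is near equilibrium: $\|w_t\|+\|r(\theta_t)\|\le\delta$.*
2. *All $N$ outputs lie within $\delta$ of the zero set of one nonzero polynomial of degree at most $k$. For $d=1$, they form at most $k$ clusters.*
3. *For SGDA and the adaptive magnitude, if $\mathcal E(\omega_*)\le\bar{\mathcal E}(d,p)$, then all $N$ outputs lie within $\delta$ of a set of at most $(2p-1)^d$ points.*

*The constant $\bar{\mathcal E}(d,p)>0$ depends only on $d$ and $p$.*

The proof is in Appendix D. The bounds on the degree and on the number of clusters do not depend on $N$ or on the data. Since $(2p-1)^d\le2^dd!\,(m+1)$, the number of clusters in a fixed dimension is at most linear in the size of the discriminator. This is the scaling reported by Arora and Zhang (2017).

If $\pi$ has a density, every law supported on a hypersurface as in item 2 is at Wasserstein distance at least $c(\pi,k)>0$ from $\pi$ (Appendix D). Widening the generator therefore cannot remove the error.

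Stationary points with $w\ne0$ offer no alternative. At such a point every output is a critical point of the nonconstant polynomial $\langle w,\phi\rangle$, so it is already collapsed in the sense of item 2.

The theorem applies even when the generator has learned the data exactly.

**Corollary 3.2 (collapse from a perfect generator).** *Let $N>m$, and let $\pi$ be uniform on modes $u_1,\dots,u_N$. Initialize at $x_j=u_j$, $w=0$ and $v=0$, with any step sizes satisfying $2P_D^{-1}\succ S$. For Lebesgue-almost every choice of modes, Theorem 3.1 applies. For any fixed $\eta_G$, the condition in item 3 holds once $\eta_D$ is small enough.*

Under item 3, with $\delta$ below a quarter of the minimum distance between modes, at least $N-(2p-1)^d$ modes have no output within distance $\delta$. For example, a cubic discriminator on the line retains at most five of the $N$ modes that the generator started with.

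### Why do the outputs merge, and what stops them?

The proof follows training through three phases.

**Phase 1.** In $O(\log B)$ steps, training comes close to an equilibrium. The generator may be very good at this point.

**Phase 2.** The discriminator fluctuates with covariance $C/B$. Since $\log\sigma(f)=-\log2+f/2-f^2/8+O(f^4)$, a generated point $x$ pays an average penalty $\phi(x)^\top C\phi(x)/(8B)$. This accounts for the term $H$ in $\mathcal R$. The generator's finite steps add the term $K$.

**Phase 3.** The penalty is a polynomial of degree $2p$, while the discriminator can answer only with a polynomial of degree $p$. Over $\Theta(B)$ steps, the outputs move to the critical points of the difference. The first $p$ moments stay matched throughout, so the expected gradients give no sign of the collapse.

Both causes can be removed. Replace $\log\sigma$ in (2) by a smooth function $\ell$ with $\ell'(0)=\frac12$ and $\ell''(0)=-\frac\kappa4$. Also evaluate $g_G$ at the look-ahead point $\theta_t+\alpha P_G(v_{G,t})\tilde g$, where $\tilde g$ is the generator's gradient at $\theta_t$ on an independent batch. Standard training has $(\kappa,\alpha)=(1,0)$, and the minimax loss has $\kappa=-1$.

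**Proposition 3.3.** *Under Assumptions 1 and 2, for any generator, the limit (4) holds for this algorithm with the first equation of (3) replaced by*
$$
\dot\theta=-\tfrac12\Pi\,\nabla_\theta\operatorname{tr}\Big(C\big(\kappa H+\tfrac{1-2\alpha}{2}K\big)\Big),
$$
*where $C$ is not differentiated. In particular, take SGDA with a linear generator loss and a midpoint step, so that $(\kappa,\alpha)=(0,\frac12)$. Then $\max_{s_0B\le t\le TB}\|\theta_t-\theta_*\|\to0$ in probability for all $0<s_0<T$.*

With the same discriminator and the same minibatch noise, the modified generator keeps all the modes of Corollary 3.2 over the period in which standard training loses them.

## 4 What does normalization change?

The theory of Jelassi et al. (2022) concerns nSGDA with batch size one, which divides each gradient by its own norm. That algorithm lies outside Theorem 3.1, and it does treat the leading term differently.

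**Proposition 4.1.** *Under Assumption 1, suppose $\rho_\theta=\pi$. Freeze $\theta$ and run (1) from $w=0$, $v_D=0$, with any batch size and for any number of steps. For a fresh $z\sim p_z$, let $f=\langle w,\phi(G_\theta(z))\rangle$ and $g=\nabla_\theta\log\sigma(f)$. Then, with the convention $0/0=0$,*
$$
\mathbb E\,g=-\mathbb E\,\nabla_\theta\log\cosh(f/2),\qquad \mathbb E\,\frac{g}{\|g\|}=0 .
$$

So one-sample normalization removes the force that pushes a perfect generator away from the data. We do not claim that this makes the data distribution stable.

Rescaling a full-batch gradient does not remove the second cause. To see this, take $d=1$, the generator of Section 3.1, and a linear generator loss, as in Wasserstein or hinge GANs. Let $f_t$ be any sequence of critics that are polynomials of degree at most three. Every method that follows the full-batch gradient direction has the form
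$$
x_j\leftarrow x_j+h_tf_t'(x_j),\qquad j\le N, \tag{6}
$$
for some scalars $h_t$. This includes SGDA with any schedule, and the global versions of nSGDA and of the grafted Ada-nSGDA of Jelassi et al. (2022).

Set $\gamma_t=h_tf_t'''/2$. Let $\mathsf p_t(\delta)$ be the probability that four independent samples from the generator at step $t$ are pairwise at least $\delta$ apart.

**Theorem 4.2 (any magnitude).** *Suppose that at every step the outputs have diameter at most $\Lambda$, and $|h_tf_t''|\le\frac12$ on their convex hull. Then for every $N$ and every $0<\delta\le\Lambda$,*
$$
\sum_{t\ge0}\gamma_t^2\,\mathsf p_t(\delta)\le\frac{1+2\log(\Lambda/\delta)}{\delta^2}.
$$

Both results are proved in Appendix E. The bound holds along every trajectory and involves no limit. If $\sum_t\gamma_t^2=\infty$, the $\gamma_t^2$-weighted time average of $\mathsf p_t(\delta)$ tends to zero. Under these hypotheses, a generator can maintain four separated modes only if the quadratic coefficients of its updates are square summable.

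## 5 Conclusion

We identified the energy that SGDA and Adam descend once a GAN has reached equilibrium. For polynomial discriminators, we proved that this descent selects collapsed generators. An optimizer can therefore find all the modes and lose them later, while the game appears to have converged throughout.

The main theorems keep the discriminator's features fixed and let the batch size grow with the architecture fixed. The adaptive rules have memory of order $B$ and no momentum. The finite cluster bound is exponential in $d$, and for Adam with $d\ge2$ we prove collapse only onto a hypersurface. It remains open whether learned features or small generator batches preserve diversity over long times.

## A Notations

In Appendices A–C, a prime denotes the value after one step of (1)–(2). Unprimed matrices are evaluated at the current $\omega$. The history before step $t$ is $\mathcal F_t$. Constants in $O(\cdot)$ are uniform over a fixed compact set $\mathcal K\subset\Omega$ and do not depend on $B$.

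We set $\nu=B^{-2/5}$, so that $1/B\le\nu^2$, $B\nu^3\to0$ and $\sqrt B\,\nu^2\to0$. The fast variables are
$$
y=(q,w),\qquad q=r-\tfrac12Kw.
$$

**Gradients.** Let $\xi=g_D-\mathbb E[g_D\mid\mathcal F_t]$. Let $\zeta$ be $g_G$ minus its mean given $\mathcal F_t$ and the discriminator's batch. From $\sigma(f)=\frac12+\frac f4+O(f^3)$ and $r+Hw=q+Sw$, we get
$$
\begin{aligned}
g_D&=-q-Sw+\xi+O(\|w\|^3),\\
g_G&=J^\top w'-\tfrac12\nabla_\theta(w'^\top Hw')+\zeta+O(\|w'\|^3).
\end{aligned}
\tag{7}
$$
Here and below, $w'$ is held fixed when differentiating in $\theta$.

At $w=0$, a single pair of samples contributes $\frac12(\phi(X)-\phi(G_\theta(z)))$ to the discriminator's gradient. This vector has covariance $H-rr^\top$. Hence, for bounded $y$,
$$
\mathbb E[\xi\xi^\top\mid\mathcal F_t]=\big(H+O(\|y\|)\big)/B. \tag{8}
$$

The vectors $\xi$ and $\zeta$ are averages of $B$ conditionally independent centered vectors, bounded by $O(1)$ and $O(\|w'\|)$ respectively. In particular,
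$$
\mathbb E[\|\xi\|^4\mid\mathcal F_t]=O(B^{-2}),\qquad \mathbb E[\|\zeta\|^2\mid\mathcal F_t]=O\big((\|y\|^2+B^{-1})/B\big). \tag{9}
$$
Call a step *good* if $\|\xi\|\le\nu$ and $\|\zeta\|\le\nu\|w'\|$. By Hoeffding's inequality, a step fails to be good with conditional probability $O(e^{-c_0B^{1/5}})$, for some $c_0>0$.

## B Critical lemmas

Define matrices $A$ and $L$, depending on $\omega$, by
$$
Ay+L\xi=\big(q+\tfrac12Ke,\ e-w\big),\qquad e=P_D\big((2P_D^{-1}-S)w-q+\xi\big).
$$
Lemma B.2 will show that this is the linearized update of $y$. Its stationary covariance is block diagonal, which is what removes the rotational terms from the slow flow.

**Lemma B.1.** *For $\omega\in\Omega$, the matrix $\Sigma=\operatorname{Diag}(\frac12K,C)$ satisfies*
$$
\Sigma=A\Sigma A^\top+LHL^\top, \tag{10}
$$
*and $A$ has spectral radius less than one. Conversely, if $K\succ0$ and $A$ has spectral radius less than one, then $2P_D^{-1}\succ S$.*

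*Proof.* Write $P=P_D$. Let $q,w,\xi$ be centered and uncorrelated, with covariances $\frac12K$, $C$ and $H$. Since $e=P(C^{-1}w-q+\xi)$,
$$
\mathbb E\,ee^\top=P(C^{-1}+S)P=2P,\qquad \mathbb E\,ew^\top=P,\qquad \mathbb E\,eq^\top=-\tfrac12PK.
$$
Therefore
$$
\begin{aligned}
\operatorname{Cov}(e-w)&=2P-2P+C=C,\\
\operatorname{Cov}(q+\tfrac12Ke)&=\tfrac12K-\tfrac12KPK+\tfrac12KPK=\tfrac12K,\\
\mathbb E\,(q+\tfrac12Ke)(e-w)^\top&=-\tfrac12KP+\tfrac12K(2P-P)=0.
\end{aligned}
$$
This proves (10).

Suppose $A^\top a=\lambda a$ with $a=(a_1,a_2)\ne0$ and $|\lambda|\ge1$. By (10),
$$(1-|\lambda|^2)\,a^*\Sigma a=\|H^{1/2}L^\top a\|^2 .$$
As $\Sigma,H\succ0$, we get $L^\top a=P(\frac12Ka_1+a_2)=0$. So $a_1$ and $a_2$ are both nonzero. But $A=\operatorname{Diag}(I,-I)+L\,(-I,\ C^{-1})$, which gives $A^\top a=(a_1,-a_2)$. This is not a multiple of $a$, a contradiction.

For the converse, a nonzero $w$ in the kernel of $2P^{-1}-S$ would give an eigenvector $(0,w)$ of $A$ with eigenvalue $-1$. So $C$ exists. The calculation of (10) is a matrix identity that does not use positivity of $C$. Hence $\Sigma=\sum_{i\ge0}A^iLHL^\top(A^\top)^i\succeq0$, and $C\succ0$. ∎

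To isolate the motion along the equilibria, set
$$M=P_GJ^\top K^{-1},\qquad\hat\theta=\theta-Mr .$$
Note that $(I-MJ)P_G=\Pi$.

**Lemma B.2.** *There is $\varrho_0>0$ with the following property. Suppose $\omega\in\mathcal K$, the step is good, and $\varrho:=\max(\|y\|,\nu)\le\varrho_0$. Then*
$$
\theta'-\theta=O(\varrho),\qquad v'-v=O(\varrho^2),\qquad y'=Ay+L\xi+O(\varrho^2), \tag{11}
$$
$$
\hat\theta'-\hat\theta=-\tfrac12\Pi\,\nabla_\theta(w'^\top Sw')-(\partial M)q'+\Pi\zeta+O(\varrho^3). \tag{12}
$$
*Here $\partial$ is the derivative in $\theta$ along $\Delta_1=P_GJ^\top w'$. In particular, $(\partial M)q'$ is bilinear in $(w',q')$.*

*Proof.* By (7), the vectors $g_D$, $w'$ and $g_G$ are $O(\varrho)$, and $\zeta=O(\varrho^2)$. Since $1/B\le\varrho^2$, we have $v'-v=O(\varrho^2)$. The preconditioners therefore change by $O(\varrho^2)$, and
$$
w'=w+P_Dg_D+O(\varrho^3),\qquad \Delta:=\theta'-\theta=P_Gg_G+O(\varrho^3)=\Delta_1+O(\varrho^2).
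$$
It follows that $w+w'=e+O(\varrho^3)$ and $r'=r+Kw'+O(\varrho^2)$. As $K'=K+O(\varrho)$,
$$q'=r'-\tfrac12K'w'=q+\tfrac12K(w+w')+O(\varrho^2).$$
This proves (11).

Next, $\hat\theta'-\hat\theta=\Delta-M(r'-r)-(M'-M)r'$. Substitute
$$
r'-r=J\Delta+\tfrac12(\partial J)\Delta_1+O(\varrho^3),\quad M'-M=\partial M+O(\varrho^2),\quad r'=q'+\tfrac12Kw'+O(\varrho^2).
$$
We obtain
$$
\hat\theta'-\hat\theta=\Pi g_G-\tfrac12M(\partial J)\Delta_1-\tfrac12(\partial M)Kw'-(\partial M)q'+O(\varrho^3).
$$
Differentiating $MK=P_GJ^\top$, with $\partial K=(\partial J)P_GJ^\top+JP_G(\partial J)^\top$, gives
$$
(\partial M)Kw'=\Pi(\partial J)^\top w'-M(\partial J)\Delta_1 .
$$
The terms $M(\partial J)\Delta_1$ cancel, so
$$
\hat\theta'-\hat\theta=\Pi\big[g_G-\tfrac12(\partial J)^\top w'\big]-(\partial M)q'+O(\varrho^3). \tag{13}
$$
Let $h(\theta)=\langle w',r(\theta)\rangle$. Then $w'^\top Kw'=\nabla h^\top P_G\nabla h$, and hence
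$$
(\partial J)^\top w'=\nabla^2h\,P_G\nabla h=\tfrac12\nabla_\theta(w'^\top Kw'). \tag{14}
$$
Insert (7) and (14) into (13) and use $\Pi J^\top=0$. This gives (12). ∎

## C Proof of the slow dynamics

Let $V$ be the vector field in (3). It is smooth on $\Omega$. It preserves $r$ because $J\Pi=0$, and it preserves $v\ge0$ because $\Gamma\ge0$. Choose $\mathcal K\subset\Omega$ to be a compact neighborhood of $\omega([0,T])$, relative to the set $\{v\ge0\}$.

### C.1 Stage 1: reaching the equilibria

By Lemma B.1, the equation $W-A^\top WA=I$ has a unique solution $W(\omega)\succ0$, and it is smooth in $\omega$. Put $\|y\|_\omega^2=y^\top W(\omega)y$. There is $a\in(0,\frac12)$ such that $\|Ay\|_\omega\le(1-2a)\|y\|_\omega$ on $\mathcal K$. After decreasing $\varrho_0$, (11) shows that every step covered by Lemma B.2 satisfies
$$
\|y'\|_{\omega'}\le(1-a)\|y\|_\omega+O(\nu). \tag{15}
$$

Fix a small $\delta>0$. By Assumption 2, there is a fixed time $t_*$ at which the noiseless iterate has $\|\omega_{t_*}-\omega_*\|+\|y_{t_*}\|<\delta$. By continuity and the law of large numbers, the stochastic iterate satisfies the same inequality with probability tending to one. We condition on this event, which lies in $\mathcal F_{t_*}$.

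Let $\tau$ be the first $t>t_*$ such that $\omega_t\notin\mathcal K$ or the step from $t-1$ to $t$ was not good. This is a stopping time. For small $\delta$ and large $B$, induction in (15) gives
$$
\|y_t\|=O\big((1-a)^{t-t_*}\delta+\nu\big),\qquad t_*\le t<\tau. \tag{16}
$$
Put $\bar\tau=\min(\tau,\lfloor TB\rfloor)$. By a union bound, all steps starting in $[t_*,\bar\tau)$ are good with probability tending to one. The pathwise estimates below are made on that event. There, (16) also holds at $t=\bar\tau$.

Let $t_0=t_*+\lceil a^{-1}\log B\rceil$. Summing (11) gives
$$\|\omega_t-\omega_*\|=O(\delta+\nu\log B)\qquad\text{for }t_*\le t\le\min(t_0,\bar\tau).$$
Thus $\bar\tau>t_0$, and $y_t=O(\nu)$ for $t_0\le t\le\bar\tau$.

### C.2 Stage 2: averaging the fluctuations

Sums in this subsection run over $t_0\le t<t_1$. The symbol $o_P(1)$ denotes convergence to zero in probability, uniformly over $t_0\le t_1\le\bar\tau$.

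Call a martingale difference *negligible* if its conditional second moment is $O(\nu^4)$ on $\{t_0\le t<\tau\}$. Doob's inequality, applied to the stopped sum, shows that a sum of such terms is of order $\sqrt B\nu^2$ in probability. It is therefore $o_P(1)$. By (9), the following are negligible: $\Pi\zeta$, the products $y\xi^\top$, and $\xi\xi^\top-\mathbb E[\xi\xi^\top\mid\mathcal F_t]$.

Let $E_t=y_ty_t^\top-\Sigma(\omega_t)/B$. We claim that for every smooth matrix function $F$ on $\Omega$,
$$
\sum_t\langle F(\omega_t),E_t\rangle=o_P(1). \tag{17}
$$
Indeed, (8), (10) and (11) give
$$E_{t+1}=AE_tA^\top+Z_t+O(\nu^3),$$
where $Z_t$ is negligible. Let $\tilde F$ be the unique solution of $\tilde F-A^\top\tilde FA=F$, which is smooth in $\omega$. Since $E_t=O(\nu^2)$ and $\omega_{t+1}-\omega_t=O(\nu)$,
$$
\langle F(\omega_t),E_t\rangle=\langle\tilde F(\omega_t),E_t\rangle-\langle\tilde F(\omega_{t+1}),E_{t+1}\rangle+\langle\tilde F(\omega_t),Z_t\rangle+O(\nu^3).
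$$
The first two terms telescope to $O(\nu^2)$. The third sums to $o_P(1)$, and the last to $O(B\nu^3)$. This proves (17).

The same conclusion holds with $y_{t+1}$ in place of $y_t$. Shifting the coefficients by one step costs $O(\nu^3)$ per term, and the endpoints cost $O(\nu^2)$.

Now sum (12). By (17), we may replace $w'w'^\top$ by $C/B$ and $w'q'^\top$ by zero. Also $\partial_{\theta_i}\mathcal R=\operatorname{tr}(C\,\partial_{\theta_i}S)$ and $\hat\theta-\theta=O(\nu)$. Hence
$$
\theta_{t_1}-\theta_{t_0}=-\frac1{2B}\sum_t(\Pi\nabla_\theta\mathcal R)(\omega_t)+o_P(1).
$$

For $v$, equations (7) and (8) give, up to negligible martingale differences,
$$
g_D^2=(q+Sw)^2+\operatorname{diag}(H)/B+O(\nu^3),\qquad g_G^2=(J^\top w')^2+O(\nu^3).
$$
By (17), these may be replaced in the sum by $\operatorname{diag}(\frac12K+SCS+H)/B$ and $\operatorname{diag}(J^\top CJ)/B$. Together they equal $\Gamma/B$. We conclude that
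$$
\omega_{t_1}=\omega_{t_0}+\frac1B\sum_tV(\omega_t)+o_P(1).
$$

The field $V$ is Lipschitz on $\mathcal K$, and $t_0/B\to0$. The discrete Gronwall inequality gives
$$
\max_{t_0\le t\le\bar\tau}\|\omega_t-\omega(t/B)\|\le O(\delta)+o_P(1),
$$
with a constant independent of $\delta$. For small $\delta$ this rules out an exit from $\mathcal K$, so $\bar\tau=\lfloor TB\rfloor$ with probability tending to one. Since $\delta$ is arbitrary and $w_t=O(\nu)$, we obtain (4).

### C.3 The energy identity

Write $\mathcal R=\log\det C+\log\det(2P_D^{-1})$. Its differential is
$$
d\mathcal R=\operatorname{tr}(C\,dS)+\operatorname{tr}\big((2P_D^{-1}CP_D^{-1}-P_D^{-1})\,dP_D\big).
$$
Since $2P_D^{-1}=C^{-1}+S$, the matrix multiplying $dP_D$ equals $\frac12(S+SCS)$. A change in $P_G$ gives $dS=\frac12J\,dP_G\,J^\top$. So the gradient of $\mathcal R$ with respect to the diagonal entries of $(P_D,P_G)$ is exactly $\Gamma/2$.

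Those entries form the vector $\nabla\Psi(v)$. Therefore
$$
\nabla_v\mathcal E=\tfrac12\nabla^2\Psi\,(\Gamma-cv)=\tfrac12\nabla^2\Psi\,\dot v,\qquad \nabla_\theta\mathcal E=\nabla_\theta\mathcal R .
$$
This gives the identity in (5). Its sign follows from $\Pi\succeq0$ and the concavity of $\Psi$. Theorem 2.1 is proved. ∎

### C.4 Proof of Proposition 3.3

In the definition of a good step, also require the noise of $\tilde g$ to have norm at most $\nu\|w'\|$. The look-ahead point is then $\theta+\alpha\Delta_1+O(\varrho^2)$. Since $\ell'(f)=\frac12-\frac\kappa4f+O(f^2)$, the second line of (7) becomes
$$
g_G=J^\top w'+\alpha(\partial J)^\top w'-\tfrac\kappa2\nabla_\theta(w'^\top Hw')+\zeta+O(\varrho^3),
$$
where $\zeta$ is now centered given the look-ahead batch as well.

Equations (9), (11) and (13) are unchanged. By (14), equation (12) holds with $S$ replaced by $\kappa H+\frac{1-2\alpha}2K$. Sections C.1 and C.2 then apply with this replacement.

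For SGDA with $(\kappa,\alpha)=(0,\frac12)$, we have $\dot\theta=0$ and constant preconditioners. So the solution stays in $\mathcal M$ for all time. ∎

## D Proof of mode collapse

**Lemma D.1.** *Under the hypotheses of Theorem 3.1, the solution of (3) exists for all time and stays in a compact subset of $\mathcal M$. Along it,*
$$
\tfrac12P_D\preceq C\preceq\tfrac12e^{\mathcal E(\omega_*)}P_D. \tag{18}
$$
*At each of its limit points, $\nabla_\theta\mathcal R=J^\top\lambda$ for some $\lambda\in\mathbb R^m$. For Adam, also $\Gamma=cv$.*

*Proof.* The function $\Psi$ is concave and $\Psi(0)=0$, so $\Psi(v)\ge\langle v,\nabla\Psi(v)\rangle$. Hence $\mathcal R\le\mathcal E\le\mathcal E(\omega_*)$.

Let $\lambda_i\in(0,1)$ be the eigenvalues of $\frac12P_D^{1/2}SP_D^{1/2}$. Then $\mathcal R=-\sum_i\log(1-\lambda_i)$, and the matrix $2P_D^{-1/2}CP_D^{-1/2}$ has eigenvalues $(1-\lambda_i)^{-1}$. This proves (18).

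Since $p\ge2$, the equation $r=0$ fixes $\sum_j\|x_j\|^2$. So $\{r=0\}$ is compact, and $J$ has full rank on it by Assumption 3. For all three rules the preconditioners are bounded above. Thus $S$, $C$ and $\Gamma$ are bounded.

The equation $\dot v=\Gamma-cv$ now bounds $v$, so the preconditioners are also bounded below. Together with (18), this keeps $K$ and $2P_D^{-1}-S$ uniformly positive definite. The solution therefore stays in a compact subset of $\mathcal M$ and is global.

By LaSalle's invariance principle, both terms of (5) vanish at every limit point. The first gives $\nabla_\theta\mathcal R\in\ker\Pi=\operatorname{range}J^\top$. For Adam, $\nabla^2\Psi\prec0$, so the second gives $\Gamma=cv$. ∎

**Lemma D.2.** *The form $U(x)=\sum_{|\mu|=p}x^{2\mu}$ has no critical point in $\mathbb C^d\setminus\{0\}$.*

*Proof.* Suppose $x\ne0$ is critical. Discard its zero coordinates, leaving $d'\ge1$ of them, and put $y_i=x_i^2\ne0$. Let $h_l$ be the sum of all monomials of degree $l$ in $d'$ variables. Then $\nabla h_p(y)=0$.

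The generating function $\sum_lh_lt^l=\prod_i(1-y_it)^{-1}$ gives
$$
\partial_ih_l=h_{l-1}+y_i\,\partial_ih_{l-1}.
$$
Summing over $i$ and using Euler's identity gives $\sum_i\partial_ih_l=(d'+l-1)h_{l-1}$. So $\nabla h_l(y)=0$ implies first $h_{l-1}(y)=0$, and then $\nabla h_{l-1}(y)=0$. Descending to $l=1$ contradicts $\nabla h_1=(1,\dots,1)$. ∎

**Proof of Theorem 3.1.** Fix a limit point of (3), with its matrix $C$ and multiplier $\lambda$.

*Step 1: all outputs are critical points of one function.* The column of $J$ for coordinate $i$ of neuron $j$ is $\partial_i\phi(x_j)/(2N)$. Define the nonnegative polynomials
$$
\psi_i(x)=\frac1{4N^2}\,\partial_i\phi(x)^\top C\,\partial_i\phi(x),
$$
which have degree at most $2p-2$. The corresponding entry of $\Gamma$ is $\psi_i(x_j)$. Let $P_{j,i}$ be the corresponding diagonal entry of $P_G$. The $j$th block of $\nabla_\theta\mathcal R=J^\top\lambda$, multiplied by $4N$, reads
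$$
\nabla\big(\phi^\top C\phi-2\langle\lambda,\phi\rangle\big)(x_j)+2N\sum_iP_{j,i}\nabla\psi_i(x_j)=0 .
$$
For SGDA and the adaptive magnitude, all the $P_{j,i}$ equal one number $\bar P$. For Adam, Lemma D.1 gives $P_{j,i}=\eta_G/\sqrt{\varepsilon+\psi_i(x_j)/c}$. In both cases $\nabla Q(x_j)=0$ for every $j$, where
$$
Q=\phi^\top C\phi-2\langle\lambda,\phi\rangle+
\begin{cases}
2N\bar P\sum_i\psi_i&\text{for the two scalar rules},\\[2pt]
4Nc\,\eta_G\sum_i\sqrt{\varepsilon+\psi_i/c}&\text{for Adam}.
\end{cases}
$$

*Step 2: the hypersurface.* Let $a_0=\partial_1(\phi^\top C\phi-2\langle\lambda,\phi\rangle)$. Since $C\succ0$, the polynomial $a_0(t,0,\dots,0)$ has degree exactly $2p-1$ in $t$. For the scalar rules, $\partial_1Q$ is therefore a nonzero polynomial of degree $2p-1$ that vanishes at all outputs.

For Adam, put $b_i=\varepsilon+\psi_i/c\ge\varepsilon$. Then $\partial_1Q=a_0+\sum_{i=1}^da_i/\sqrt{b_i}$, where each $a_i$ with $i\ge1$ is a polynomial of degree at most $2p-3$. Consider
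$$
\tilde Q=\prod_{i=1}^db_i^{\,2^{d-1}}\ \prod_{s\in\{\pm1\}^d}\Big(a_0+\sum_{i=1}^d\frac{s_ia_i}{\sqrt{b_i}}\Big).
$$
The second product is even in each $a_i/\sqrt{b_i}$ and has degree at most $2^d$ in it. Hence $\tilde Q$ is a polynomial, of degree at most
$$2^d(2p-1)+d\,2^{d-1}(2p-2)\le2^d(d+2)p .$$
It vanishes at all outputs. It is nonzero, because $a_0$ dominates each factor of the second product along $(t,0,\dots,0)$ as $t\to\infty$.

*Step 3: finitely many points.* For the scalar rules, $Q$ is a polynomial of degree $2p$ and $P_D$ is a multiple of the identity. By (18), the leading form of $Q$ is a positive multiple of
$$\sum_{|\mu|=|\mu'|=p}\tilde C_{\mu\mu'}\,x^{\mu+\mu'},\qquad I\preceq\tilde C\preceq e^{\mathcal E(\omega_*)}I .$$
At $\tilde C=I$ this is $U$. By Lemma D.2 and compactness of the unit sphere of $\mathbb C^d$, there is $\bar{\mathcal E}(d,p)>0$ such that the form has no nonzero complex critical point whenever $\mathcal E(\omega_*)\le\bar{\mathcal E}(d,p)$.

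Homogenize the $d$ equations $\partial_iQ=0$ to degree $2p-1$. They have no common zero on the hyperplane at infinity. A projective variety of positive dimension meets every hyperplane, so their zero set is finite. By Bézout's theorem it has at most $(2p-1)^d$ points.

*Step 4: back to the algorithm.* A trajectory with compact closure approaches its set of limit points. Choose $s_0>0$ such that $\omega(s)$ is within $\delta/2$ of that set for all $s\ge s_0$. By (4), with probability tending to one, every $\omega_t$ with $s_0B\le t\le TB$ is within $\delta$ of a limit point. Steps 2 and 3 then give items 2 and 3. Item 1 follows from (4) and $r(\theta(s))=0$. ∎

**Distance from a density.** Suppose $\rho_l\to\pi$ in Wasserstein distance, and each $\rho_l$ is supported on the zero set of a nonzero polynomial $Q_l$ of degree at most $k$. Normalize the coefficients and pass to a subsequence with $Q_l\to Q_\infty\ne0$. Tightness and locally uniform convergence give $\int\min(1,|Q_\infty|)\,d\pi=0$. This is impossible if $\pi$ has a density, which proves the lower bound stated after Theorem 3.1.

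**Proof of Corollary 3.2.** Since $N\ge m+1$, for almost every $(u_1,\dots,u_N)$ no nonzero polynomial of degree at most $p$ vanishes at all the modes. For such modes, $\mathbb E_\pi\phi\phi^\top\succ0$, so Assumption 1 holds.

The Jacobian $J$ also has full rank there. Indeed, $J^\top\lambda=0$ forces every partial derivative of $\langle\lambda,\phi\rangle$ to vanish at the modes, and hence identically. So the moment map is a submersion almost everywhere. The preimage of its null set of critical values is therefore null, which gives Assumption 3 for almost every choice of modes.

Both expected gradients vanish at the initialization. So Assumption 2 holds with $\omega_*=(\theta_0,0)$. Finally, $\mathcal E(\omega_*)=\mathcal R(\theta_0,0)$, which tends to zero with $\eta_D$. ∎

## E Normalized SGDA

**Proof of Proposition 4.1.** Negating $w$ and exchanging the real and generated batches changes $g_D$ to $-g_D$, and leaves $g_D^2$ unchanged. When $\rho_\theta=\pi$, exchanging the batches preserves their joint law. By induction, $(w_t,v_{D,t})$ and $(-w_t,v_{D,t})$ have the same law.

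Now $g=\sigma(-f)\nabla_\theta f$. So $g/\|g\|=\nabla_\theta f/\|\nabla_\theta f\|$ is odd in $w$ and has mean zero. For the other identity, write $\log\sigma(f)=f/2-\log(2\cosh(f/2))$. The gradient of the first term is odd in $w$, so it too has mean zero. ∎

**Proof of Theorem 4.2.** We use a quantitative form of the classical monotonicity of cross-ratios under maps with negative Schwarzian derivative (de Melo and van Strien, 1993).

The update (6) multiplies $x_j-x_i$ by
$$
s_{ij}=1+h_tf_t''\big(\tfrac{x_i+x_j}2\big)=1+h_tf_t''(0)+\gamma_t(x_i+x_j)\in\big[\tfrac12,\tfrac32\big].
$$
It therefore preserves order and ties. Fix four neurons with $x_1<x_2<x_3<x_4$, and let
$$
\chi_t=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)}\in(0,1).
$$
Expanding the products gives
$$
\frac{\chi_{t+1}}{\chi_t}=\frac{s_{12}s_{34}}{s_{13}s_{24}}=1-\frac{\gamma_t^2(x_4-x_1)(x_3-x_2)}{s_{13}s_{24}} .
$$
Thus $-\log\chi_t$ is nonnegative and nondecreasing.

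Let $\mathcal T$ be the set of times at which these four points are pairwise at least $\delta$ apart. For $t\in\mathcal T$, we have $-\log\chi_t\le2\log(\Lambda/\delta)$. Also $(x_4-x_1)(x_3-x_2)\ge3\delta^2$ and $s_{13}s_{24}\le\frac94$, so
$$0<\chi_{t+1}/\chi_t\le1-\gamma_t^2\delta^2 .$$
Hence $\gamma_t^2\delta^2\le1$, and $-\log\chi$ increases by at least $\gamma_t^2\delta^2$ at that step. For every $t_1\in\mathcal T$, it follows that
$$
\sum_{t\in\mathcal T,\ t\le t_1}\gamma_t^2\delta^2\le-\log\chi_{t_1}+1\le2\log(\Lambda/\delta)+1 .
$$
Quadruples containing a tie are never separated. Averaging this bound over four independent uniform neurons proves the theorem. ∎
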